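\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\FD}{\textsc{Fair $k$-Division Under Conflicts}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem*{sseh}{Small Set Expansion Hypothesis (SSEH)}

\title{Fair $k$-Division under Perfect Conflict Graphs:\\
Kadison--Singer Rounding and a\\ Conditionally Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Indivisible items are to be divided among $k$ agents with additive profits so that the smallest total profit is maximized and every agent receives an independent set of a given conflict graph.
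For one agent this is the weighted independent set problem. For two agents it is strongly \NP-hard even on bipartite graphs.
We show that for every fixed $k$ there is a polynomial-time $4$-approximation on every graph class on which the one-agent problem is polynomial, in particular on perfect graphs.
More generally, an $\alpha$-approximation for one agent gives a $(1+\sqrt\alpha)^2$-approximation for every fixed $k$.
Under the Small Set Expansion Hypothesis, every constant ratio below $4$ is \NP-hard for all sufficiently large fixed $k$, already on comparability graphs.
Under the same hypothesis, the threshold for two agents is exactly $3/2$ on both perfect and bipartite graphs, and the threshold on bipartite graphs tends to $2$ as $k$ grows.

The algorithm rests on a rounding theorem that we derive from the Marcus--Spielman--Srivastava solution of the Kadison--Singer problem. For every fractional allocation there is an integral one in which each agent keeps a quarter of her profit, up to one item. The quarter is best possible, unconditionally.
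\end{abstract}

\bigskip
\noindent\textbf{Keywords:} fair division; conflict graph; perfect graphs; approximation threshold; Kadison--Singer problem; small set expansion.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 90C27, 05C17, 05C85, 91B32, 68Q17, 68W25.

\section{Introduction}\label{sec:intro}

In many allocation problems certain pairs of items must not go to the same agent.
These pairs form a \emph{conflict graph}, and the admissible bundles are its independent sets.
We study the max-min objective in this setting. Each of $k$ agents has an additive profit function, and the profit of the worst-off agent is to be maximized.
Without conflicts this is the \emph{Santa Claus} problem~\cite{BS06}.

The version with conflicts was introduced by Chiarelli et al.~\cite{CKMPPS} and studied further in~\cite{CKMPS}.
Both papers regard $k$ as a constant, and so do we.
They note that the case $k=1$ is \textsc{Weighted Independent Set} (WIS), so that the natural conflict graphs are those on which WIS is tractable, above all the perfect graphs~\cite{GLS}.
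Tractability of WIS turned out not to suffice for solving the problem exactly.
Each positive result in~\cite{CKMPPS,CKMPS} needs an ordering or a decomposition of the graph that supports dynamic programming.

This leaves open what an algorithm for one agent is worth for fair division when no further structure is available.
We show that it is worth a factor of $4$, and that under a standard complexity hypothesis no smaller constant works for all $k$.

\subsection{Problem statement and results}\label{sec:results}

Let $G=(V,E)$ be a graph on $n$ items. For a function $p$ on $V$ we write $p(X)=\sum_{v\in X}p(v)$.

\begin{definition}
A \emph{partial $k$-coloring} of $G$ is a tuple $(X_1,\dots,X_k)$ of pairwise disjoint independent sets.
Its \emph{satisfaction level} for profit functions $p_1,\dots,p_k$ is $\min_j p_j(X_j)$.
\end{definition}

\noindent\FD\\[1ex]
\begin{tabular}{ll}
\textbf{Input:} & A graph $G=(V,E)$ and functions $p_1,\dots,p_k:V\to\mathbb{Z}_+$.\\[0.5ex]
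\textbf{Task:} & Maximize the satisfaction level over all partial $k$-colorings of $G$.
\end{tabular}

\medskip
For every fixed $k\ge2$ the problem is strongly \NP-hard on bipartite graphs and on their line graphs~\cite{CKMPPS}.
For fixed $k$ it has a fully polynomial-time approximation scheme (FPTAS) on chordal graphs, cocomparability graphs and graphs of bounded treewidth~\cite{CKMPPS}, and on convex bipartite graphs and graphs of bounded clique-width or bounded tree-independence number~\cite{CKMPS}.

\medskip
In Section~\ref{sec:round} we prove a rounding theorem (Theorem~\ref{thm:round}).
Suppose that each agent holds a random independent set, and that each item lies in at most $L$ of these sets in expectation.
Then one partial coloring gives every agent a $(1+\sqrt L)^{-2}$ fraction of her expected profit, up to one item.
This fraction is best possible for every $L>0$.
The proof encodes bundles as vectors in such a way that a bound on an operator norm implies that the chosen bundles can be shared.
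The theorem of Marcus, Spielman and Srivastava~\cite{MSS} supplies the bound.

In Section~\ref{sec:perfect} we deduce that an $\alpha$-approximation for WIS on any graph class gives a $(1+\sqrt\alpha)^2$-approximation for \FD{} on that class, for every fixed $k$ (Theorem~\ref{thm:alg}).
For $\alpha=1$ the ratio is $4$, and it improves to $3/2$ for two agents.
Sections~\ref{sec:comp} and~\ref{sec:bip} give matching lower bounds under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer~\cite{RS10}.
Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Conflict graphs & Agents & Achievable ratio & \NP-hard under SSEH\\
\hline
perfect, comparability & fixed $k$ & $4$ & $4-\varepsilon$, if $k\ge k_0(\varepsilon)$\\
bipartite & fixed $k\ge 2$ & $2+\varepsilon$ & $2-1/k-\varepsilon$\\
all three classes & $k=2$ & $3/2$ & $3/2-\varepsilon$\\
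\hline
\end{tabular}
\caption{Approximability of \FD{} (Corollary~\ref{cor:perfect} and Theorems~\ref{thm:hard} and~\ref{thm:bip}).}\label{tab}
\end{table}

The closest earlier work concerns the Santa Claus problem with non-additive valuations.
Bamas, Garg and Rohwedder~\cite{BGR} rounded fractional allocations of weighted bundles of small items with a loss of $O(\log\log n)$. The recent preprint~\cite{MMDA} reduces this loss to $64$; see also~\cite{CFHLZ} for related rounding results.
One should expect some constant ratio for our problem to follow from~\cite{MMDA} by standard arguments.
What is new here is the exact constant, the spectral argument that yields it, and the matching hardness.
The procedures of~\cite{BGR,MMDA} run in randomized polynomial time for any number of agents, whereas ours is polynomial only for fixed $k$.
Maximin shares under conflicts, a different benchmark, were studied by Hummel and Hetland~\cite{HH}.
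For a single agent with a budget, Doron-Arad and Shachnai~\cite{DS} used SSEH to obtain tight bounds on bipartite and perfect graphs.

\subsection{Definitions and notation}\label{sec:def}

We write $[k]=\{1,\dots,k\}$.
For $\rho\ge1$, a \emph{$\rho$-approximation} is a deterministic polynomial-time algorithm that returns a solution of value at least $1/\rho$ times the optimum.
The \emph{comparability graph} of a partial order joins two distinct elements if they are comparable.
Bipartite graphs are comparability graphs, and comparability graphs are perfect.
The \emph{density} of a subset of a finite set is the fraction of elements it contains.
All random variables have finitely many \emph{outcomes}, that is, values of positive probability.
Square roots of vectors are taken coordinatewise.

\section{Rounding fractional allocations}\label{sec:round}

We first treat the items as divisible.
We say that vectors $f_1,\dots,f_k\in\R_+^V$ \emph{cover} the targets $q_1,\dots,q_k$ if there are numbers $z_{jv}\ge0$ with
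\[
\sum_{j} z_{jv}\le1\quad(v\in V),\qquad \sum_{v} f_j(v)z_{jv}\ge q_j\quad(j\in[k]).
\]
By linear programming duality, this holds if and only if
\begin{equation}\label{eq:dual}
\sum_{v\in V}\max_{j}\lambda_jf_j(v)\ \ge\ \sum_j\lambda_jq_j\qquad\text{for all }\lambda\in\R_+^k.
\end{equation}
The return to indivisible items is well known~\cite{ST,BD}. We include the proof for completeness.

\begin{lemm}\label{lem:integral}
If $f_1,\dots,f_k$ cover $q_1,\dots,q_k$, then there are pairwise disjoint sets $Y_j\subseteq\{v\mid f_j(v)>0\}$ with $f_j(Y_j)\ge q_j-\max_v f_j(v)$.
For rational data they can be found in polynomial time.
\end{lemm}

\begin{proof}
Take $z$ as above, with $z_{jv}=0$ whenever $f_j(v)=0$.
For each agent $j$, sort the items by non-increasing $f_j$ and place intervals of lengths $z_{jv}$ consecutively on the real line, starting at $0$.
Call $[i-1,i]$ the $i$-th \emph{slot} of $j$, and call it \emph{full} if the intervals cover it.
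The overlap lengths form a fractional matching between items and full slots that saturates all full slots.
Hence some integral matching in its support saturates them too.
Let $Y_j$ consist of the items matched to slots of $j$.
The item matched to slot $i$ is worth at least the contribution of slot $i+1$ to $\sum_vf_j(v)z_{jv}$, and slot $1$ contributes at most $\max_vf_j(v)$.
\end{proof}

\begin{definition}
A \emph{fractional allocation of load $L>0$} is a tuple of random vectors $\mathbf f_1,\dots,\mathbf f_k\in\R_+^V$ such that $\sum_j\Pr[\mathbf f_j(v)>0]\le L$ for every $v\in V$.
\end{definition}

In our application $\mathbf f_j$ equals $p_j$ on a random independent set and is zero elsewhere.
We use the following result.

\begin{theorem}[Marcus, Spielman and Srivastava {\cite[Theorem 1.4]{MSS}}]\label{thm:mss}
Let $\epsilon>0$, and let $\mathbf u_1,\dots,\mathbf u_m$ be independent random vectors in $\mathbb C^d$ with finite support such that $\sum_i\E\,\mathbf u_i\mathbf u_i^*=I$ and $\E\|\mathbf u_i\|^2\le\epsilon$ for all $i$.
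Then $\|\sum_i\mathbf u_i\mathbf u_i^*\|\le(1+\sqrt\epsilon)^2$ with positive probability.
\end{theorem}

The conclusion also holds if $\sum_i\E\,\mathbf u_i\mathbf u_i^*\preceq I$.
Indeed, the difference is a sum of matrices $uu^*$ with $\|u\|^2\le\epsilon$, and these vectors can be added as constant random vectors.

\begin{lemm}\label{lem:ks}
For every fractional allocation of load $L$, there are outcomes $f_j$ of $\mathbf f_j$ that cover the targets $\E\,\mathbf f_j(V)/(1+\sqrt L)^2$, $j\in[k]$.
\end{lemm}

\begin{proof}
After discarding agents with expectation zero and scaling, we may assume that $\E\,\mathbf f_j(V)=1$ for all $j$.
Define independent random vectors $\mathbf u_j\in\R^V$ as follows. For each outcome $f\ne0$ of $\mathbf f_j$, let
\[
\mathbf u_j=\frac{\sqrt f}{f(V)}\qquad\text{with probability}\qquad \Pr[\mathbf f_j=f]\cdot f(V).
\]
These probabilities sum to $1$.
The displayed vector has squared norm $1/f(V)$, so $\E\|\mathbf u_j\|^2\le1$.
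For $w\in\R^V$, the Cauchy--Schwarz inequality on the support of $f$ gives
\[
\sum_j\E\langle w,\mathbf u_j\rangle^2\ \le\ \sum_j\sum_{f\neq0}\Pr[\mathbf f_j=f]\sum_{v:f(v)>0}w_v^2\ \le\ L\|w\|^2 .
\]
Apply Theorem~\ref{thm:mss} to the vectors $\mathbf u_j/\sqrt L$ with $\epsilon=1/L$.
We obtain outcomes $f_j\neq0$ such that the vectors $u_j=\sqrt{f_j}/f_j(V)$ satisfy
\begin{equation}\label{eq:norm}
\sum_j\langle w,u_j\rangle^2\le(1+\sqrt L)^2\|w\|^2\qquad\text{for all }w\in\R^V.
\end{equation}

Given $\lambda\in\R_+^k$, put $w_v=\max_j\sqrt{\lambda_jf_j(v)}$. For every $j$,
\[
\langle w,u_j\rangle\ \ge\ \sum_v\sqrt{\lambda_jf_j(v)}\,\frac{\sqrt{f_j(v)}}{f_j(V)}\ =\ \sqrt{\lambda_j}.
\]
Thus \eqref{eq:norm} gives $\sum_j\lambda_j\le(1+\sqrt L)^2\sum_v\max_j\lambda_jf_j(v)$, which is \eqref{eq:dual}.
\end{proof}

For two agents a direct argument gives more.

\begin{lemm}\label{lem:two}
For every fractional allocation $(\mathbf f_1,\mathbf f_2)$ of load $1$, there are outcomes $f_1,f_2$ that cover the targets $\frac23\E\,\mathbf f_1(V)$ and $\frac23\E\,\mathbf f_2(V)$.
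\end{lemm}

\begin{proof}
The claim is clear if an expectation is zero.
Otherwise scale both expectations to $3/2$, and suppose that no pair of outcomes covers $(1,1)$.
For an outcome $f_j$ let $a_j=f_j(V)$.
Put $\psi_j=1-1/a_j$ and $u_j=\sqrt{f_j/a_j}$ if $a_j>1$, and put $\psi_j=0$ and $u_j=0$ otherwise.

Consider outcomes with $a_1,a_2>1$, and take $\lambda$ violating \eqref{eq:dual}.
Since $\max\{x,y\}\ge x+y-\sqrt{xy}$ for $x,y\ge0$, we get
\[
\sqrt{\lambda_1\lambda_2}\,\langle\sqrt{f_1},\sqrt{f_2}\rangle>\lambda_1(a_1-1)+\lambda_2(a_2-1)\ge2\sqrt{\lambda_1\lambda_2(a_1-1)(a_2-1)} .
\]
Hence
\begin{equation}\label{eq:pair}
\langle u_1,u_2\rangle>2\sqrt{\psi_1\psi_2}.
\end{equation}

Let $t_j$ be the largest value of $\psi_j$. Then $t_j\ge1/3$.
Also $t_1+t_2<1$, since otherwise the corresponding outcomes satisfy $1/a_1+1/a_2\le1$ and cover $(1,1)$ with $z_{jv}=1/a_j$.
Furthermore, $\varphi_j:=\E\psi_j\ge(1-t_j)\E(a_j-1)=(1-t_j)/2$.

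Put $m_j=\E[\sqrt{\psi_j}\,u_j]/\varphi_j$.
Averaging \eqref{eq:pair} over both agents gives $\langle m_1,m_2\rangle>2$.
Averaging it over agent $1$ only, with a unit vector $u_2$ for which $\psi_2=t_2$, gives $\|m_1\|>2\sqrt{t_2}$. Likewise $\|m_2\|>2\sqrt{t_1}$.

Let $s_1,s_2>0$ and $w=s_1m_1+s_2m_2$.
As in Lemma~\ref{lem:ks}, the load condition implies $\sum_j\E\langle w,u_j\rangle^2\le\|w\|^2$. By Cauchy--Schwarz,
\[
\|w\|^2=\sum_j\frac{s_j}{\varphi_j}\E\bigl[\sqrt{\psi_j}\,\langle w,u_j\rangle\bigr]\le\Bigl(\sum_j\frac{s_j^2}{\varphi_j}\Bigr)^{1/2}\|w\| .
\]
Therefore
\[
4t_2s_1^2+4t_1s_2^2+4s_1s_2<\|w\|^2\le\frac{2s_1^2}{1-t_1}+\frac{2s_2^2}{1-t_2}.
\]
With $A_1=1/(1-t_1)-2t_2$ and $A_2=1/(1-t_2)-2t_1$, this says that $A_1s_1^2+A_2s_2^2>2s_1s_2$ for all $s_1,s_2>0$. It follows that $A_1A_2>1$, which expands to
\[
(1-2t_1)(1-2t_2)>(1-4t_1t_2)(1-t_1)(1-t_2).
\]
As $t_1+t_2<1$, the right side is positive, and so $t_1,t_2<1/2$.
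But then $0<1-2t_1\le1-4t_1t_2$ and, because $t_2\ge1/3$, also $0<1-2t_2\le(1-t_2)/2\le(1-t_1)(1-t_2)$.
This is a contradiction.
\end{proof}

The extremal examples for Lemma~\ref{lem:ks} consist of divisible goods, of which each agent may use only one.

\begin{definition}
A \emph{template of load $L$} consists of finitely many agents $j$ and goods $g$, and rational numbers $a_{jg},x_{jg}\ge0$ such that, for all $j$ and $g$,
\[
\sum_gx_{jg}\le1,\qquad\sum_jx_{jg}\le L,\qquad\sum_ga_{jg}x_{jg}\ge1 .
\]
A \emph{$c$-sharing} gives each agent $j$ a fraction $z_j\geq0$ of a single good $g(j)$, so that $a_{j,g(j)}z_j\ge c$ and the fractions taken from each good sum to at most $1$.
\end{definition}

\begin{lemm}\label{lem:template}
For all $L>0$ and $c>(1+\sqrt L)^{-2}$, some template of load $L$ has no $c$-sharing.
\end{lemm}

\begin{proof}
Suppose that every template of load $L$ has a $c$-sharing.
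A \emph{rooted} template is a template of load $L$ with a distinguished good $g$, its root, such that $\sum_jx_{jg}<L$.
One example has a single good and no agents.
The \emph{slack} of a rooted template is the largest fraction of the root left unused by a $c$-sharing.
Let $\sigma\in[0,1]$ be the infimum of all slacks.

Let $\theta>0$ be rational with $\theta\sigma<c$.
Choose a rooted template whose slack $\sigma'$ satisfies $\theta\sigma'<c$, and choose $m$ so large that $\sum_jx_{jg}+1/m\le L$ for its root $g$.
A \emph{blocked agent} is a new agent together with $m$ new copies of this template. She has value $\theta$ for each of their roots, and all unspecified entries are zero.
In a $c$-sharing the agents of a copy use goods of that copy and leave at most $\sigma'$ of its root.
So a blocked agent cannot use any of her $m$ roots.

If $\sigma<c$, we may take $\theta=1$. One blocked agent with $x$-entry $1/m$ on each of her roots then forms a template without a $c$-sharing.
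Hence $c\le\sigma\le1$, and so $\theta<1$.

Now take a new root and $b$ blocked agents, and let $t\in(0,1)$ be rational with $bt<L$.
Each blocked agent has $x$-entry $(1-t)/m$ on each of her old roots. On the new root she has $x$-entry $t$ and value $(1-(1-t)\theta)/t$.
This is a rooted template, and in every $c$-sharing all $b$ blocked agents use the new root. Thus
\[
\sigma\le1-\frac{c\,bt}{1-(1-t)\theta}.
\]
Letting $t\to0$ and $bt\to L$ gives $cL\le(1-\sigma)(1-\theta)$. Letting $\theta\to c/\sigma$ then gives
\[
cL\le1+c-\Bigl(\sigma+\frac c\sigma\Bigr)\le(1-\sqrt c)^2 .
\]
Since $c\le1$, we get $\sqrt c\,(1+\sqrt L)\le1$, contrary to the assumption on $c$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:round}
Let $G$ be a graph with nonnegative profit functions $p_1,\dots,p_k$. Let $\mathbf X_1,\dots,\mathbf X_k$ be random independent sets with $\sum_j\Pr[v\in\mathbf X_j]\le L$ for every vertex $v$, where $L>0$.
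Then $G$ has a partial $k$-coloring $(Y_1,\dots,Y_k)$ with
\[
p_j(Y_j)\ \ge\ \frac{\E\,p_j(\mathbf X_j)}{(1+\sqrt L)^2}-\max_vp_j(v)\qquad\text{for all }j\in[k].
\]
For no $L$ can $(1+\sqrt L)^{-2}$ be replaced by a larger number independent of $k$, even if $G$ is complete multipartite.
\end{theorem}

\begin{proof}
The first statement follows from Lemmas~\ref{lem:ks} and~\ref{lem:integral} with $\mathbf f_j=p_j\cdot\one_{\mathbf X_j}$.

For the second, let $c'>c>(1+\sqrt L)^{-2}$ and take the template of Lemma~\ref{lem:template}.
Replace each good $g$ by $M$ items, each of profit $a_{jg}/M$ for agent $j$, and join all items belonging to different goods.
Let $\mathbf X_j$ be the set of items of $g$ with probability $x_{jg}$, and empty with the remaining probability.
For large $M$, the inequality with factor $c'$ would give every agent profit at least $c$. This would be a $c$-sharing.
\end{proof}

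For $L=1$, every lottery over partial colorings can thus be replaced by a single partial coloring that gives each agent a quarter of her expected profit, up to one item.
The same proof applies to fractionally subadditive (XOS) valuations, that is, to maxima of nonnegative additive functions. One lets $\mathbf f_j$ be an additive function attaining the maximum at $\mathbf X_j$, restricted to $\mathbf X_j$.

\section{Perfect graphs}\label{sec:perfect}

The algorithm of this section uses the graph class only through an algorithm for WIS, so we state it for arbitrary classes.

\begin{theorem}\label{thm:alg}
Let $\alpha\ge1$ be rational, and let $\mathcal G$ be a graph class on which WIS has an $\alpha$-approximation.
For every fixed $k$, \FD{} has a $(1+\sqrt\alpha)^2$-approximation on $\mathcal G$.
Its running time is $\mathcal O(n^{4k})$ times a polynomial in the input length whose degree does not depend on $k$.
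If $\alpha=1$ and $k=2$, the same algorithm is a $3/2$-approximation.
\end{theorem}

\begin{proof}
Let $\rho\ge3/2$ be the claimed ratio.
We describe a procedure that, given an integer $q\geq0$, either fails or returns a partial $k$-coloring of satisfaction level at least $q/\rho$.
It will not fail when $q$ is at most the optimum.
Let $Q=\max_jp_j(V)$.
Binary search finds a $q\in\{0,\dots,Q\}$ for which the procedure succeeds and such that $q=Q$ or the procedure fails for $q+1$.
This $q$ is at least the optimum, which proves the theorem.

\paragraph{Guessing the most profitable items.}
We try every partial $k$-coloring $(S_1,\dots,S_k)$ with $|S_j|\le3$ for all $j$.
If $|S_j|<3$, let $V_j=\emptyset$.
Otherwise let $V_j$ consist of the items $v\notin S_1\cup\dots\cup S_k$ that have no neighbor in $S_j$ and satisfy $p_j(v)\le p_j(S_j)/3$.
Put $q_j=\max\{0,q-p_j(S_j)\}$.

Call the guess \emph{correct} if there are pairwise disjoint independent sets $R_j\subseteq V_j$ with $p_j(R_j)\ge q_j$.
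If $q$ is at most the optimum, then a correct guess exists. Take an optimal solution, let $S_j$ consist of the three most profitable items of its $j$-th set (all of them if there are fewer), and let $R_j$ be the rest of that set.

\paragraph{Computing a fractional allocation.}
For each guess consider the following system. It has a variable $x_{jX}\ge0$ for every $j$ and every independent set $X\subseteq V_j$, and constraints for all $j\in[k]$ and $v\in V$:
\begin{equation}\label{eq:primal}
\sum_Xx_{jX}\le1,\qquad
\sum_Xp_j(X)x_{jX}\ge\frac{q_j}\alpha,\qquad
\sum_j\sum_{X\ni v}x_{jX}\le\frac1\alpha .
\end{equation}
By Farkas' lemma it is feasible if and only if no $\lambda,s\in\R_+^k$ and $y\in\R_+^V$ satisfy
\begin{align}
\sum_j\lambda_jq_j-y(V)&\ge1+\alpha\sum_js_j,\label{eq:d1}\\
\lambda_jp_j(X)-y(X)&\le s_j\qquad\text{for all }j,X.\label{eq:d2}
\end{align}

We run the ellipsoid method~\cite{GLS} on the latter system with approximate separation, as in~\cite{CV}.
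Nonnegativity and \eqref{eq:d1} are checked directly.
If they hold, then for each $j$ we run the WIS algorithm on $G$ with weights $\max\{0,\lambda_jp_j(v)-y_v\}$ on $V_j$ and $0$ elsewhere.
Let $X_j$ be its output without the vertices of weight zero.
If some pair $(j,X_j)$ violates \eqref{eq:d2}, we return that inequality. Otherwise we abandon the guess.

A correct guess is never abandoned, because for it
\[
\sum_j\bigl(\lambda_jp_j(X_j)-y(X_j)\bigr)
\ge\frac1\alpha\sum_j\bigl(\lambda_jp_j(R_j)-y(R_j)\bigr)
\ge\frac1\alpha\Bigl(\sum_j\lambda_jq_j-y(V)\Bigr)>\sum_js_j .
\]
The procedure fails if all guesses are abandoned.
For a guess that is not abandoned, the ellipsoid method ends with polynomially many inequalities \eqref{eq:d2} that are inconsistent with \eqref{eq:d1} and nonnegativity.
Then \eqref{eq:primal} is feasible using only the corresponding variables.
We compute a basic feasible solution $x$, which has at most $n+2k$ nonzero entries.

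\paragraph{Rounding.}
Let $\mathbf X_j$ equal $X$ with probability $x_{jX}$, and be empty with the remaining probability.
For each tuple $(X_1,\dots,X_k)$ of outcomes, we compute by linear programming the largest $c\le1$ such that the vectors $p_j\cdot\one_{X_j}$ cover the targets $cq_j$.
By Lemma~\ref{lem:ks} with $L=1/\alpha$, some tuple has
\[
c\ge\frac{1}{\alpha(1+1/\sqrt\alpha)^2}=\frac1{(1+\sqrt\alpha)^2}.
\]
If $\alpha=1$ and $k=2$, some tuple has $c\ge2/3$ by Lemma~\ref{lem:two}.

Applying Lemma~\ref{lem:integral} to the best tuple gives pairwise disjoint sets $Y_j\subseteq X_j$ with $p_j(Y_j)\ge q_j/\rho-p_j(S_j)/3$.
By the definition of $V_j$, the sets $S_j\cup Y_j$ form a partial $k$-coloring, and
\[
p_j(S_j\cup Y_j)\ \ge\ \frac23\,p_j(S_j)+\frac{q_j}\rho\ \ge\ \frac q\rho .
\]

\paragraph{Time complexity analysis.}
There are $\mathcal O(\log(Q+2))$ values of $q$, $\mathcal O(n^{3k})$ guesses for each value, and at most $(n+2k+1)^k$ tuples for each guess.
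Each guess and each tuple is processed in polynomial time, with a degree independent of $k$.
\end{proof}

As WIS is polynomial on perfect graphs~\cite{GLS}, we obtain the following.

\begin{coro}\label{cor:perfect}
On perfect graphs, \FD{} has a $4$-approximation for every fixed $k$, and a $3/2$-approximation for $k=2$.
\end{coro}

\section{Comparability graphs}\label{sec:comp}

Theorem~\ref{thm:round} shows that our rounding cannot be improved. We now show that, conditionally, no other algorithm achieves a better constant.
For a vertex set $S$ in a regular graph, let $\Phi(S)$ be the probability that a random neighbor of a random vertex of $S$ lies outside $S$.

\begin{sseh}[\cite{RS10}]
For every $\eta>0$ there is a $\delta\in(0,1)$ for which it is \NP-hard to distinguish the following cases for a regular graph $\Gamma$.
\emph{Yes:} some vertex set $S$ of density $\delta$ has $\Phi(S)\le\eta$.
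\emph{No:} every vertex set $S$ of density $\delta$ has $\Phi(S)\ge1-\eta$.
\end{sseh}

Here $\delta|V(\Gamma)|$ is understood to be an integer. We may assume that it is at least $2$, since the other instances have bounded size.

\begin{theorem}\label{thm:hard}
Assume SSEH. For every $\varepsilon>0$ there is a $k_0$ such that, for every fixed $k\ge k_0$, it is \NP-hard to approximate \FD{} on comparability graphs within $4-\varepsilon$.
This holds even for profits bounded by a constant depending on $k$ and $\varepsilon$.
\end{theorem}

The plan is to replace each good of a template by a copy of the vertex set of a graph $H$.
If $H$ splits into parts that are far apart, an agent can use different goods in different parts and so realize the fractional solution.
If all large sets in $H$ are close to each other, she must essentially choose one good.
The parts have to be far apart, and not merely nonadjacent, because the conflicts must come from a transitive relation.

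\begin{lemm}\label{lem:distance}
Assume SSEH. For all positive integers $N,r$ and every $\varepsilon>0$, it is \NP-hard to distinguish the following cases for a graph $H$.
\begin{itemize}
\item \emph{Yes:} there are $N$ vertex sets, each of density at least $1/N-\varepsilon$, at pairwise distance more than $r$.
\item \emph{No:} any two vertex sets of density at least $\varepsilon$ are at distance at most $3$.
\end{itemize}
\end{lemm}

The proof follows the scheme of Raghavendra, Steurer and Tulsiani~\cite{RST}, which Manurangsi~\cite{Man} used for balanced bicliques.
From it we take the use of unordered tuples, the hiding of most coordinates, and the resampling noise.
The difference is that a coordinate carries a \emph{height} that moves by at most one per step, and it is hidden when its height is not positive.
In the Yes case this yields a function that changes slowly along almost all edges.
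Tests that shift labels by one were used for ordering problems by Svensson~\cite{Sve}.

We need two tools.
A real function $f$ on a finite product set $\Sigma^R$ with the uniform measure has the orthogonal (Efron--Stein) decomposition $f=\sum_{Y\subseteq[R]}f^{=Y}$.
If $f$ depends only on the coordinates in $J$, then $f^{=Y}=0$ unless $Y\subseteq J$.
In this section inner products and norms refer to uniform probability measures.
Let
\[
\Inf_i^{\le d}(f)=\sum_{Y\ni i,\ |Y|\le d}\|f^{=Y}\|^2 .
\]
This quantity is convex in $f$. If $f$ has values in $[0,1]$, it is at most $1$ and its sum over $i$ is at most $d$.
The first tool follows from~\cite[Theorem 3.1]{DMR}, because the Gaussian lower bound given there is positive and monotone in the two means.

\begin{theorem}[Dinur, Mossel and Regev~\cite{DMR}]\label{thm:dmr}
Let $T$ be the symmetric transition matrix of an irreducible aperiodic Markov chain on a finite set $\Sigma$, and let $\gamma>0$.
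There are $\kappa,\tau\in(0,1)$ and a positive integer $d$ such that the following holds for all $R$.
If $f,f':\Sigma^R\to[0,1]$ have means at least $\gamma$ and $\Inf_i^{\le d}(f)<\tau$ for all $i$, then $\langle f,T^{\otimes R}f'\rangle\ge\kappa$.
\end{theorem}

The second tool is expanders of all orders.
For every $\zeta>0$ there is a $\Delta$ such that, on any given number of vertices, one can construct in polynomial time a $\Delta$-regular multigraph whose transition matrix is within $\zeta$ of the averaging matrix in operator norm.
(Add loops to the graphs of~\cite[Lemma 2.1]{Din} and take a power.)
We use them for a degree reduction in the manner of~\cite{RVW}.

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer.

\paragraph{Choice of constants.}
Let $\beta=\varepsilon^2/16$. Choose a positive integer $K$, and then a positive multiple $m$ of $1/\beta$, such that
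\begin{equation}\label{eq:atoms}
\max\{e^{-\beta K},\,2K/m\}\le\frac{\varepsilon}{2(r+1)}.
\end{equation}
The set of heights is $\Sigma=\{\beta m-m+1,\dots,\beta m\}$, so a random height is positive with probability $\beta$.
Let $T$ be the chain that moves to each neighboring height in $\Sigma$ with probability $1/3$ and otherwise stays.
Take $\kappa,\tau,d$ from Theorem~\ref{thm:dmr} for $T$ and $\gamma=\varepsilon/2$, and take the expander degree $\Delta$ for $\zeta=\kappa/10$.
Choose a rational $\nu\in(0,1)$, and then $C$ and $\eta$, so that
\[
16K\nu(\Delta+2)^r\le\frac\varepsilon2,\qquad C=\frac{3d}{\tau\nu},\qquad\eta=\min\Bigl\{\nu,\frac{\tau}{32KC^2}\Bigr\}.
\]
Let $\delta$ be given by SSEH for $\eta$, and let $R=\lceil K/\delta\rceil$. Then $K\le R\delta\le2K$.

\paragraph{Construction of $H$.}
Let $\Gamma$ be the given regular graph, with vertex set $U$ and transition matrix $W$.
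Let $P$ be the symmetric chain on $U$ that \emph{resamples} a uniform vertex with probability $\nu$ and otherwise follows $W$.
Consider the following experiment.
\begin{enumerate}
\item Choose $u\in U^R$ uniformly. Obtain $b$ and $b'$ from $u$ by two independent steps of $P^{\otimes R}$.
\item Independently, choose $y\in\Sigma^R$ uniformly. Obtain $y'$ from $y$ by one step of $T^{\otimes R}$.
\end{enumerate}
Each of $(b,y)$ and $(b',y')$ is uniform, and exchanging them preserves their joint distribution.
Since $R$ and $\nu$ are constants, the experiment can be realized on a uniform sample space $\Omega$ of polynomial size. We make $|\Omega|$ divisible by $N$.

The \emph{configuration} $\conf(b,y)$ is the multiset of pairs $(b_i,y_i)$ with $y_i>0$.
Let $V(H)=\Omega\times\{1,2\}$.
Label $(\omega,1)$ by $\conf(b,y)$ and $(\omega,2)$ by $\conf(b',y')$, and join these two vertices by a \emph{matching edge}.
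A \emph{cloud} is the set of all vertices with a given label.
Place a $\Delta$-regular expander on each cloud.
Deleting loops and repeated edges gives $H$, which has maximum degree at most $\Delta+1$.

\paragraph{The Yes case.}
Let $S\subseteq U$ have density $\delta$ and $\Phi(S)\le\eta$.
For a vertex $\xi$ of $H$, let $h(\xi)$ be the largest height paired with an element of $S$ in the label of $\xi$, or $0$ if there is none.
The value $0$ is taken with density $(1-\beta\delta)^R\le e^{-\beta K}$, and any other value with density at most $R\delta/m$.
By \eqref{eq:atoms}, each value of $h$ has density at most $\varepsilon/(2(r+1))$.

Call $(\omega,1)$ and $(\omega,2)$ \emph{bad} if, for some $i$, exactly one of $b_i,b_i'$ lies in $S$.
A step of $P$ from a uniform vertex enters or leaves $S$ with probability at most $2\delta(\eta+\nu)$.
So the bad vertices have density at most $4R\delta(\eta+\nu)\le16K\nu$.
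The vertices within distance $r$ of them have density at most $16K\nu(\Delta+2)^r\le\varepsilon/2$.
The function $h$ is constant on clouds, and it changes by at most $1$ along a matching edge whose ends are not bad.

Sort $V(H)$ by $h$ and cut it into $N$ consecutive blocks of equal size.
From each block delete the vertices within distance $r$ of a bad vertex, and those whose $h$-value is within $r$ of the maximum of the block.
Each remaining set has density at least $1/N-\varepsilon$.
The $h$-values of remaining vertices from different blocks differ by more than $r$.
A path of length at most $r$ between them would contain no bad vertex, so no such path exists.

\paragraph{The No case: small sets.}
We first show that, for $M\ge1$ and every $Z\subseteq U$ of density at most $M\delta$,
\begin{equation}\label{eq:small}
\langle\one_Z,P\one_Z\rangle\le2\eta M^2\delta .
\end{equation}
Every set $S$ of density $\delta$, and hence every smaller set, satisfies $\langle\one_S,W\one_S\rangle\le\eta\delta$.
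If $Z$ is larger, a random subset of $Z$ of size $\delta|U|\ge2$ contains any given one or two elements of $Z$ with probability at least $1/(2M^2)$.
So \eqref{eq:small} holds with $W$ in place of $P$.
Taking $Z=U$ and $M=1/\delta$ shows that $\delta\le2\eta$.
The corresponding quantity for uniform resampling is therefore at most $M^2\delta^2\le2\eta M^2\delta$, and \eqref{eq:small} follows.

Now let $X,X'\subseteq V(H)$ have density at least $\varepsilon$.
Let $F(b,y)$ be the fraction of the cloud of $\conf(b,y)$ that lies in $X$, so that $\E F\ge\varepsilon$.
Put $f_u(y)=\E_b[F(b,y)]$, where $b$ is obtained from $u$ by a step of $P^{\otimes R}$.
Define $F'$ and $f'_u$ from $X'$ in the same way.
We show that Theorem~\ref{thm:dmr} applies to $f_u$ and $f'_u$ for at least a quarter of all $u$.

\paragraph{The No case: means.}
Let $\varphi(b)=\E_yF(b,y)$ and $J=\{i\mid y_i>0\}$, and put $\varphi_J(b)=\E_y[F(b,y)\mid J]$.
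The function $\varphi_J$ depends only on the coordinates in $J$, and $\varphi=\E_J\varphi_J$.
For $Y\ne\emptyset$, the Cauchy--Schwarz inequality gives
\[
\|\varphi^{=Y}\|^2=\bigl\|\E_J[\one_{Y\subseteq J}\,\varphi_J^{=Y}]\bigr\|^2\le\Pr[Y\subseteq J]\cdot\E_J\|\varphi_J^{=Y}\|^2\le\beta\,\E_J\|\varphi_J^{=Y}\|^2 .
\]
Summing over $Y$ shows that $\varphi$ has variance at most $\beta$.
The mean of $f_u$ is $(P^{\otimes R}\varphi)(u)$. As a function of $u$, it has expectation at least $\varepsilon$ and variance at most $\beta$.
By Chebyshev's inequality it is below $\varepsilon/2$ with probability at most $4\beta/\varepsilon^2=1/4$.
The same holds for $f'_u$.

\paragraph{The No case: influences.}
Let $I_i(b)=\Inf_i^{\le d}(F(b,\cdot))$.
Since $F$ is invariant under simultaneous permutations of $b$ and $y$, permuting the coordinates of $b$ permutes the numbers $I_i(b)$ in the same way.
Fix $u_2,\dots,u_R$, and for $z\in U$ define
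\[
\psi(z)=\E\,I_1(z,b_2,\dots,b_R)\in[0,1],
\]
where each $b_i$ is obtained from $u_i$ by an independent step of $P$.

Let $z$ be uniform, and condition on the set $D\subseteq\{2,\dots,R\}$ of resampled coordinates.
The coordinates in $D\cup\{1\}$ are then exchangeable, and $\sum_iI_i\le d$. So the conditional expectation of $I_1$ is at most $d/(|D|+1)$.
Since $|D|$ is binomial with parameters $R-1$ and $\nu$,
\[
\E\psi\le d\cdot\E\frac1{|D|+1}\le\frac d{\nu R}\le\frac{d\delta}\nu .
\]

Let $A=\{z\mid(P\psi)(z)\ge\tau\}$ and $B=\{z\mid\psi(z)\ge\tau/2\}$.
By Markov's inequality, $A\cup B$ has density at most $3d\delta/(\tau\nu)=C\delta$.
On $A$ we have $P\one_B\ge\tau/2$, because $\psi\le\tau/2+\one_B$.
Hence \eqref{eq:small} with $Z=A\cup B$ shows that $A$ has density at most $4\eta C^2\delta/\tau$.

By convexity, $\Inf_1^{\le d}(f_u)\le(P\psi)(u_1)$.
So $\Inf_1^{\le d}(f_u)\ge\tau$ has probability at most $4\eta C^2\delta/\tau$, and the same holds for every other coordinate.
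The probability that it happens for some coordinate is at most $8K\eta C^2/\tau\le1/4$.

\paragraph{The No case: conclusion.}
The three exceptional events have total probability at most $3/4$. By Theorem~\ref{thm:dmr},
\[
\E\bigl[F(b,y)F'(b',y')\bigr]=\E_u\langle f_u,T^{\otimes R}f'_u\rangle\ge\kappa/4 .
\]
Consider three operators on functions on $V(H)$: let $\mathsf J$ average over each cloud, let $\mathsf A$ take one expander step, and let $\mathsf M$ exchange the ends of each matching edge.
The left side above equals $\langle\one_X,\mathsf{JMJ}\one_{X'}\rangle$.
Since $\|\mathsf A-\mathsf J\|\le\kappa/10$, we obtain
\[
\langle\one_X,\mathsf{AMA}\one_{X'}\rangle\ge\kappa/4-\kappa/5>0 .
\]
Thus $X$ and $X'$ are at distance at most $3$ in $H$.
\end{proof}

It remains to combine $H$ with a template.
An \emph{$s$-leveling} of a template assigns a level $\ell(g)\in[s]$ to each good, so that distinct goods of positive value for the same agent have distinct levels.

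\begin{lemm}\label{lem:reduction}
Assume SSEH. Suppose that a template of load $1$ with $k$ agents has an $s$-leveling and no $c$-sharing.
Then for every $\rho<1/c$ it is \NP-hard to approximate \FD{} within $\rho$ on $s$-colorable comparability graphs, even with bounded profits.
\end{lemm}

\begin{proof}
Choose a positive integer $N$ such that all $Nx_{jg}$ are integers.
The bipartite multigraph with $Nx_{jg}$ edges between agent $j$ and good $g$ has maximum degree at most $N$.
By K\H{o}nig's theorem its edges split into matchings $M_1,\dots,M_N$.
Let $a=\max_j\sum_ga_{jg}$, and choose $\varepsilon>0$ with $\rho(c+a\varepsilon)<1-N\varepsilon$.
Let $H$ be an instance of Lemma~\ref{lem:distance} for $N$, $r=3s$ and $\varepsilon$, and let $n_H=|V(H)|$.

The items are the pairs $(g,\xi)$, where $g$ is a good and $\xi\in V(H)$. Define
\[
(g,\xi)\prec(g',\xi')\quad\Longleftrightarrow\quad\ell(g)<\ell(g')\ \text{ and }\ \mathrm{dist}_H(\xi,\xi')\le3\bigl(\ell(g')-\ell(g)\bigr).
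\]
By the triangle inequality this is a strict partial order.
The conflict graph is its comparability graph, which is properly colored by the levels.
Put $p_j(g,\xi)=a_{jg}$. Multiplying all profits by a constant makes them integers.

In the Yes case, let $B_1,\dots,B_N$ be the sets that are far apart.
Give $(g,\xi)$ to agent $j$ if $\xi\in B_i$ and $M_i$ matches $j$ to $g$, for some $i$.
No item is given twice.
Two items of one agent either belong to the same good or have vertices in different sets $B_i$. In both cases they are incomparable.
Agent $j$ receives at least
\[
\sum_gNx_{jg}\,a_{jg}\,(1/N-\varepsilon)\,n_H\ \ge\ (1-N\varepsilon)\,n_H .
\]

In the No case, consider any partial $k$-coloring.
For each agent $j$ there is at most one good of positive value of which she holds $\varepsilon n_H$ or more items. Indeed, two such goods would have distinct levels, and she would hold two comparable items.
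Let $g(j)$ be this good, or an arbitrary good if there is none. Let $z_j$ be the fraction of its items that she holds.
Since these data do not form a $c$-sharing, some agent has $a_{j,g(j)}z_j<c$.
Her profit is less than $(c+a\varepsilon)n_H$.

By the choice of $\varepsilon$, a $\rho$-approximation distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $c>1/4$ with $4-\varepsilon<1/c$.
Lemma~\ref{lem:template} gives a template of load $1$ without a $c$-sharing. Let $k_0$ be its number of agents.
For $k>k_0$, add agents who each have a new private good, with value and $x$-entry $1$.
Give all goods distinct levels and apply Lemma~\ref{lem:reduction}.
\end{proof}

\section{Bipartite graphs}\label{sec:bip}

With only two levels, the same reduction shows that the simplest algorithm for bipartite graphs is asymptotically optimal.

\begin{theorem}\label{thm:bip}
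Let $k\ge2$ and $\varepsilon>0$ be fixed.
On bipartite graphs, \FD{} has a $(2+\varepsilon)$-approximation.
Assuming SSEH, it is \NP-hard to approximate within $2-1/k-\varepsilon$ on these graphs.
\end{theorem}

\begin{proof}
In an optimal solution, each agent obtains at least half of her profit from one side of the bipartition.
Try all $2^k$ choices of these sides, and set each agent's profits on her other side to zero.
Apply the FPTAS of~\cite{CKMPPS} to the instance with all edges removed, and discard the items that an agent receives from her other side.
The best result is a $(2+\varepsilon)$-approximation.

For the lower bound, let $b=k/(2k-1)$ and take goods $0,1,\dots,k$.
For $j\in[k]$, put $a_{j0}=kb$, $x_{j0}=1/k$, $a_{jj}=b$ and $x_{jj}=1-1/k$. All other entries are zero.
This is a template of load $1$.
Placing good $0$ on level $1$ and the others on level $2$ gives a $2$-leveling.
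For $c>b$ there is no $c$-sharing, since every agent would need more than $1/k$ of good $0$.
As $1/b=2-1/k$, Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

For $k=2$ the lower bound matches the ratio $3/2$ of Corollary~\ref{cor:perfect}.

\section{Conclusions}\label{sec:conc}

For a fixed number of agents, an exact algorithm for WIS yields a $4$-approximation for fair division under conflicts, whatever the graph class.
If SSEH holds and $\mathsf P\ne\NP$, then the approximation threshold on perfect graphs equals $3/2$ for two agents and tends to $4$ as the number of agents grows. On bipartite graphs it then equals $3/2$ for two agents and tends to $2$.

Three questions remain.
First, we do not know the exact threshold for any $k\ge3$ on either class.
Second, it would be desirable to prove the lower bounds assuming only $\mathsf P\ne\NP$.
Third, Theorem~\ref{thm:round} holds for any number of agents, but we find the allocation by enumeration.
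Can it be found, with the same constant, in time polynomial in $k$?
The vectors in Lemma~\ref{lem:ks} are nonnegative, so this may be easier than making Theorem~\ref{thm:mss} algorithmic in general.

\begin{thebibliography}{99}

\bibitem{BGR}
\'E.~Bamas, P.~Garg, and L.~Rohwedder.
\newblock The submodular Santa Claus problem in the restricted assignment case.
\newblock In {\em Proceedings of ICALP}, 2021. arXiv:2011.06939.

\bibitem{BS06}
N.~Bansal and M.~Sviridenko.
\newblock The Santa Claus problem.
\newblock In {\em Proceedings of STOC}, pages 31--40, 2006.

\bibitem{BD}
I.~Bez\'akov\'a and V.~Dani.
\newblock Allocating indivisible goods.
\newblock {\em ACM SIGecom Exchanges}, 5(3):11--18, 2005.

\bibitem{CV}
R.~Carr and S.~Vempala.
\newblock Randomized metarounding.
\newblock {\em Random Structures \& Algorithms}, 20(3):343--352, 2002.

\bibitem{CFHLZ}
Y.~Chen, Y.~Feng, W.~Hu, S.~Li, and R.~Zhang.
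\newblock Santa Claus and weighted Nash social welfare with subadditive valuations.
\newblock arXiv:2611.05229, 2026.

\bibitem{CKMPPS}
N.~Chiarelli, M.~Krnc, M.~Milani\v c, U.~Pferschy, N.~Piva\v c, and J.~Schauer.
\newblock Fair allocation of indivisible items with conflict graphs.
\newblock {\em Algorithmica}, 85:1459--1489, 2023.

\bibitem{CKMPS}
N.~Chiarelli, M.~Krnc, M.~Milani\v c, U.~Pferschy, and J.~Schauer.
\newblock Fair allocation algorithms for indivisible items under structured conflict constraints.
\newblock arXiv:2308.09399, 2023.

\bibitem{MMDA}
Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time.
\newblock Preprint, arXiv:2612.27203, 2026.

\bibitem{Din}
I.~Dinur.
\newblock The PCP theorem by gap amplification.
\newblock {\em Journal of the ACM}, 54(3):Art.~12, 2007.

\bibitem{DMR}
I.~Dinur, E.~Mossel, and O.~Regev.
\newblock Conditional hardness for approximate coloring.
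\newblock {\em SIAM Journal on Computing}, 39(3):843--873, 2009.

\bibitem{DS}
I.~Doron-Arad and H.~Shachnai.
\newblock Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs.
\newblock {\em Discrete Applied Mathematics}, 2025.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem{HH}
H.~Hummel and M.~L. Hetland.
\newblock Fair allocation of conflicting items.
\newblock {\em Autonomous Agents and Multi-Agent Systems}, 36:Art.~8, 2022.

\bibitem{Man}
P.~Manurangsi.
\newblock Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis.
\newblock {\em Algorithms}, 11(1):Art.~10, 2018.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
\newblock Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem.
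\newblock {\em Annals of Mathematics}, 182(1):327--350, 2015.

\bibitem{RS10}
P.~Raghavendra and D.~Steurer.
\newblock Graph expansion and the unique games conjecture.
\newblock In {\em Proceedings of STOC}, pages 755--764, 2010.

\bibitem{RST}
P.~Raghavendra, D.~Steurer, and M.~Tulsiani.
\newblock Reductions between expansion problems.
\newblock In {\em Proceedings of CCC}, pages 64--73, 2012.

\bibitem{RVW}
O.~Reingold, S.~Vadhan, and A.~Wigderson.
\newblock Entropy waves, the zig-zag graph product, and new constant-degree expanders.
\newblock {\em Annals of Mathematics}, 155(1):157--187, 2002.

\bibitem{ST}
D.~B. Shmoys and \'E.~Tardos.
\newblock An approximation algorithm for the generalized assignment problem.
\newblock {\em Mathematical Programming}, 62:461--474, 1993.

\bibitem{Sve}
O.~Svensson.
\newblock Hardness of vertex deletion and project scheduling.
\newblock {\em Theory of Computing}, 9:759--781, 2013.

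\end{thebibliography}

\end{document}
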